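\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\head}[1]{\vskip10pt\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}
\title{The Exact Rate of Information Consistency in Extended T-process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The extended t-process regression (eTPR) model is known to be information consistent: its
cumulative Kullback-Leibler risk is $o(n)$ when the kernel is bounded and the regression
function lies in its reproducing kernel Hilbert space. In this article, we determine this risk
up to a factor $1+o(1)$. The formula holds for every continuous kernel, every compactly supported
covariate distribution and every measurable regression function for which the risk is $o(n)$.
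Nothing is assumed about eigenvalues or eigenfunctions. We obtain the corresponding formula for
Gaussian process regression (GPR), and show that the known formula for power-law spectra lacks
a term which can be the dominant one. For arbitrary covariate distributions we find the exact
order of the risk when the kernel is bounded, and necessary and sufficient conditions for
consistency whether or not it is. Examples give explicit constants with estimated parameters,
and show that eTPR can have a risk of smaller order than GPR even under normal errors.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that responses are generated by
\begin{equation}\label{true}
y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $f_0$ is unknown and the covariates $x_i$ are drawn independently from a distribution
$\mu$ on $\cX\subset R^p$. A GPR model fits $f_0$ by a Gaussian process with kernel $k$.
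Wang, Shi and Lee (2015) gave this process and the errors a common inverse gamma scale, which
defines the eTPR model. Their main asymptotic result, Proposition 3 of that paper, is information
consistency: the expected Kullback-Leibler distance $D_n$ from the true density of the responses
to the fitted one is $o(n)$. It assumes that $k$ is bounded, that $f_0$ belongs to the
reproducing kernel Hilbert space (RKHS) $\cH$ of $k$, that an expected log-determinant is $o(n)$,
and that the parameter estimates converge. It provides no rate and no converse.

The argument goes back to Seeger \textit{et al}. (2008), who bounded the risk of GPR from above
for $f_0\in\cH$. It was adapted to non-Gaussian responses by Wang and Shi (2014), and to other
t-process procedures by Wang \textit{et al}. (2017, 2018). Van der Vaart and van Zanten (2011)
obtained GPR rates for functions outside $\cH$, and Janz \textit{et al}. (2026) found the order of
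the largest possible log-determinant for standard kernels. The closest result to ours is Theorem 7
of Jin \textit{et al}. (2022), a two-term spectral formula which gives the GPR risk up to a factor
$1+o(1)$ with high probability. It requires power laws for both the eigenvalues of $k$ and the
coefficients of $f_0$, as well as sup-norm bounds on the eigenfunctions. The deterministic
equivalents of Misiakiewicz and Saeed (2024) for kernel ridge regression allow general spectra,
but they need concentration conditions on the eigenfunctions. We know of no matching upper and
lower bounds for eTPR.

In this paper, we show for a continuous kernel and a compactly supported $\mu$ that
\begin{equation}\label{main}
D_n\sim\frac12\sum_j\Big\{\log(1+n\lambda_j)-\frac{n\lambda_j}{1+n\lambda_j}\Big\}
+\frac n4\Var\,\ell_n(x)+\frac12B_n
\end{equation}
whenever either side is $o(n)$. Here the error scale is one, $\lambda_j$ are the eigenvalues of
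$k$, $\ell_n$ is its leverage function, and $B_n$ is a penalized approximation error of $f_0$
under a logarithmic loss. The function $f_0$ need only be measurable and may change with $n$.
The middle term has no counterpart in the formula of Jin \textit{et al}. (2022), and it cannot
be omitted.

Section 2 defines the risks and the terms of (\ref{main}). Section 3 gives the exact rate,
necessary and sufficient conditions for consistency, and the versions with estimated parameters.
Section 4 contains examples and Section 5 some concluding remarks. Proofs are collected in the
Appendix.

\section{eTPR models and their risk}

Throughout, $k$ is measurable, $\cH$ is separable with norm $\|\cdot\|$, and $k(x,x)$ is not almost
surely zero. The first two conditions hold for all continuous kernels. Let $X=(x_1,\ldots,x_n)$,
$K=(k(x_i,x_j))_{n\times n}$, $\Sigma=I+K$ and $f=(f_0(x_1),\ldots,f_0(x_n))^T$. Inside
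expectations, $x$ and $x'$ are further independent draws from $\mu$. We take the error scale
$\phi_0$ to be one; the general case follows on replacing $k$ by $k/\phi_0$ and $f_0$ by
$f_0/\sqrt{\phi_0}$.

Fix $\nu,\omega>0$, and let $r$ have the inverse gamma density proportional to
$r^{-\nu-1}e^{-\omega/r}$. Given $r$, the eTPR model assigns the law $N(0,r\Sigma)$ to
$y=(y_1,\ldots,y_n)^T$, so its marginal density is
\[
p_k(y|X)=|2\pi\omega\Sigma|^{-1/2}\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}
\Big(1+\frac{y^T\Sigma^{-1}y}{2\omega}\Big)^{-(n/2+\nu)}.
\]
As in Wang, Shi and Lee (2015), the true density $p_0(y|X)$ is that of $f+\epsilon$, where
$\epsilon$ has law $N(0,rI)$ given $r$. Define
\[
D(X,k)=\int p_0(y|X)\log\frac{p_0(y|X)}{p_k(y|X)}\,dy,\qquad D_n=E\,D(X,k).
\]
The GPR risk $D_n^G$ is defined in the same way from the laws $N(f,I)$ and $N(0,\Sigma)$.

We use two conditions.
\begin{itemize}
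\item[(C1)] $k(x,x)\le\kappa<\infty$ on $\cX$.
\item[(C2)] $k$ is continuous and $\mu$ has compact support.
\end{itemize}
Under (C2) we take $\cX$ to be the support, so that (C1) holds too. Under (C1), diagonalizing the
trace class operator $E\{k(\cdot,x)\otimes k(\cdot,x)\}$ gives
$k(x,x')=\sum_j\lambda_je_j(x)e_j(x')$ for $x,x'$ in a set of full measure. Here $\lambda_j>0$,
the $e_j$ are orthonormal in $L^2(\mu)$, and the $\sqrt{\lambda_j}e_j$ are orthonormal in $\cH$. Put
\[
\psi(t)=\log(1+t)-\frac t{1+t},\quad V_n=\sum_j\psi(n\lambda_j),\quad
\ell_n(x)=\sum_j\frac{\lambda_je_j(x)^2}{1+n\lambda_j},
\]
\[
W_n=V_n+\frac n2\Var\,\ell_n(x),\qquad W_n^G=V_n+\frac n2E\ell_n(x)^2 .
\]
Then $V_n\to\infty$, while $E\ell_n\to0$ and $W_n^G=o(n)$ by dominated convergence.

Let $\rho(u)=E\log(1+u/r)$ and $\tau=\rho'(0)=E(1/r)=\nu/\omega$. The approximation errors are
\begin{align*}
B_n&=\inf_{g\in\cH}\Big[\tau\|g\|^2+n^2E\rho\Big(\frac{\{f_0(x)-g(x)\}^2}{n}\Big)\Big],\\
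B_n^G&=\inf_{g\in\cH}\big[\|g\|^2+nE\{f_0(x)-g(x)\}^2\big]
=\sum_j\frac{nf_{0j}^2}{1+n\lambda_j}+n\Delta^2 .
\end{align*}
The last expression applies to $f_0\in L^2(\mu)$, with $f_{0j}=E(f_0e_j)$ and with $\Delta$ the
$L^2(\mu)$ distance from $f_0$ to $\cH$. The loss in $B_n$ is quadratic for residuals much
smaller than $\sqrt n$ and logarithmic for much larger ones.

\section{Information consistency}

\subsection{Exact rate}

We write $\alpha_n\sim\beta_n$ if the ratio tends to one, and $\alpha_n\asymp\beta_n$ if it
eventually lies between two positive constants.

\head{Proposition 1} \textit{Assume (C2), and let $f_0$ be any measurable function, possibly
depending on $n$.}
\begin{itemize}
\item[(i)] \textit{$D_n=o(n)$ if and only if $B_n=o(n)$, and in that case $D_n\sim(W_n+B_n)/2$.}
\item[(ii)] \textit{If $f_0\in L^2(\mu)$, then $D_n^G\sim(W_n^G+B_n^G)/2$.}
\item[(iii)] \textit{If eTPR is fitted but the true errors are independent $N(0,1)$, then (i) holds
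with $\rho(u)=\log(1+u)$, $\tau=1$, and $W_n+\log n$ in place of $W_n$.}
\item[(iv)] \textit{For a fixed $f_0\in L^2(\mu)$, $D_n/n\to\rho(\Delta^2)/2$.}
\end{itemize}

Because $f_0$ may depend on $n$, the convergence in (ii) is uniform over all of $L^2(\mu)$.
The formula of Jin \textit{et al}. (2022) is $(V_n+B_n^G)/2$. By (ii), it gives the expected GPR
risk for all $f_0$ if and only if $nE\ell_n^2=o(V_n)$.

The leverage term arises from the eigenfunctions with small $n\lambda_j$. They cannot be learned
from $n$ observations, and together they act like an extra error with variance about $\ell_n(x)$.
GPR pays for all of this variance. The random scale of eTPR absorbs its average, so that only its
variation over $x$ remains.

If $f_0$ is fixed and bounded and $\Delta=0$, then $B_n\sim\tau B_n^G$. Indeed,
$B_n\le\tau B_n^G=o(n)$, so near-minimizers satisfy $\sup|g|\le\sqrt\kappa\|g\|=o(\sqrt n)$, and
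the argument of $\rho$ tends to zero uniformly.

Without continuity or compactness, the same quantities give the order of the risk.

\head{Proposition 2} \textit{Under (C1) alone, parts (i) and (ii) of Proposition 1 hold with
$\asymp$ in place of $\sim$. The two constants depend only on $\kappa$.}

\subsection{Necessary and sufficient conditions}

The kernel used by Wang, Shi and Lee (2015) is
\begin{equation}\label{ker}
k_\theta(x,x')=\theta_0\exp\Big\{-\frac12\sum_{l=1}^p\theta_{1l}(x_l-x_l')^2\Big\}
+\sum_{l=1}^p\theta_{2l}x_lx_l',
\end{equation}
which is unbounded on $R^p$. We therefore drop (C1) as well.

\head{Proposition 3} \textit{Let $\mu$ be arbitrary, let $f_0$ be a fixed measurable function,
and put $Q_n=f^T\Sigma^{-1}f$.}
\begin{itemize}
\item[(i)] \textit{$D_n=o(n)$ if and only if $E\log\{1+k(x,x)\}<\infty$ and $Q_n/n\to0$ in
probability.}
\item[(ii)] \textit{The condition on $Q_n$ holds if}
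\begin{equation}\label{crit}
A_n:=\inf_{g\in\cH}\Big[\frac{\|g\|^2}n+E\min\big(\{f_0(x)-g(x)\}^2,n\big)\Big]\to0 .
\end{equation}
\textit{It is equivalent to (\ref{crit}) when $k$ is the sum of a bounded kernel and a kernel
of finite rank.}
\end{itemize}

The RKHS of a squared exponential kernel is dense in $L^2(\mu)$ for every $\mu$ (Steinwart and
Christmann, 2008, Theorem 4.63). Thus, for the kernel (\ref{ker}) with positive parameters and
any $f_0\in L^2(\mu)$, eTPR is information consistent exactly when $E\log(1+|x|)<\infty$.

\subsection{Estimated parameters}

Let $k_\theta$ be kernels satisfying (C1) with a common $\kappa$. Let $\hat\theta$ be an estimator,
which may use the whole sample, and put $\hat D_n=E\,D(X,k_{\hat\theta})$. Quantities without a hat
refer to a fixed kernel $k=k_{\theta^*}$. We write $k_1\preceq k_2$ if $k_2-k_1$ is positive
semidefinite.

\head{Proposition 4} \textit{Let $f_0\in L^2(\mu)$ be fixed.}
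\begin{itemize}
\item[(i)] \textit{Suppose that $k_\theta(x,x')$ is continuous in $\theta$, that
$\hat\theta\to\theta^*$ in probability, and that $\Delta=0$. Then $\hat D_n=o(n)$. The positive part
of $\log\{p_0(y|X)/p_{k_{\hat\theta}}(y|X)\}$, evaluated at the observed $y$, also has
mean $o(n)$.}
\item[(ii)] \textit{Suppose that $f_0$ is bounded, that $nE\ell_n=O(V_n)$, and that
$e^{-\eta_n}k\preceq k_{\hat\theta}\preceq e^{\eta_n}k$ for uniformly bounded random variables
$\eta_n$ tending to zero in probability. Then $\hat D_n\sim D_n$.}
\end{itemize}

Part (i) recovers the consistency result of Wang, Shi and Lee (2015), without the log-determinant
condition and with $\cH$ replaced by its closure. Part (ii) carries the exact rate over to the
estimated model.

\section{Examples}

\subsection{Mat\'ern and squared exponential kernels}

Let $\mu$ have a positive continuous density on $[0,1]^p$. Let $\hat\theta$ take values in a
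compact box of positive parameter values.

For a Mat\'ern kernel with spectral density $\theta_0(1+\sum_l\xi_l^2/\theta_{1l})^{-s}$, where
$s>p/2$ is fixed, Widom (1963) showed that $\lambda_j\sim Aj^{-\alpha}$ with $\alpha=2s/p$ and a
constant $A>0$. Riemann sums give $V_n\sim(An)^{1/\alpha}\int_0^\infty\psi(u^{-\alpha})du$ and
$nE\ell_n\asymp V_n$. Lemma 2 then gives $nE\ell_n^2=o(V_n)$. If $\hat\theta\to\theta^*$ in
probability, the ratio of the spectral densities tends to one uniformly, and Proposition 4(ii)
applies. Since $\cH$ is dense in $L^2(\mu)$, every bounded $f_0$ satisfies
\[
\hat D_n\sim\frac{(\alpha-1)\pi}{2\alpha\sin(\pi/\alpha)}(An)^{1/\alpha}
+\frac{\nu}{2\omega}\sum_j\frac{nf_{0j}^2}{1+n\lambda_j}.
\]

For the kernel (\ref{ker}), suppose that $f_0$ lies in the RKHS of $k_\theta$ for each $\theta$ in
the box. We show in the Appendix that every estimator, convergent or not, satisfies
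\begin{equation}\label{se}
\hat D_n\sim\frac{(\log n)^{p+1}}{2\,(p+1)!\,(\log\log n)^p}.
\end{equation}

\subsection{Comparison of eTPR and GPR}

\noindent\textbf{A rough kernel.} Let $\mu$ be uniform on $[0,1]$, let $1<\beta<2$, and take
\[
k(x,x')=2\sum_{j\ge2}\frac{\cos\{2\pi j(x-x')\}}{j(\log j)^\beta}.
\]
This kernel is continuous. The number of eigenvalues above $1/n$ is of order $n(\log n)^{-\beta}$,
and so is $V_n$. The function $\ell_n$ is a constant of order $(\log n)^{1-\beta}$. With
$f_0\in\cH$ and $N(0,1)$ errors, Proposition 1(ii) and (iii) give
\[
D_n^G\asymp n(\log n)^{2-2\beta},\qquad D_n\asymp n(\log n)^{-\beta}.
\]
So the two-term formula misses the order of the GPR risk. Moreover, eTPR improves on GPR by a
factor of order $(\log n)^{2-\beta}$, although GPR uses the true error distribution.

The leverage term can dominate for eTPR too. Let $\mu$ be uniform on $[0,1]\cup[2,3]$, and set
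$k=0$ when either argument is in $[2,3]$. Then $n\Var\,\ell_n\asymp n(\log n)^{2-2\beta}$, while the
order of $V_n$ is unchanged.

\vskip6pt\noindent\textbf{A function outside $L^2(\mu)$.} Let $\mu$ be uniform on $[0,1]$ and
$k(x,x')=1+\min(x,x')$, so that $\|g\|^2=g(0)^2+\int g'^2$. Put $L(x)=3-\log x$ and
$f_0(x)=\{xL(x)\log L(x)\}^{-1/2}$. Then $D_n^G\ge D_1^G\ge Ef_0^2/6=\infty$ for all $n$.
However, $g_n(x)=f_0(\max(x,n^{-1/3}))$ has $\|g_n\|^2=O(n^{2/3})$ and
\[
E\min\{(f_0-g_n)^2,n\}\le n^{-1}+\log\log L(n^{-2})-\log\log L(n^{-1/3})\to0 .
\]
By Proposition 3, eTPR is information consistent.

\subsection{Sparsely sampled regions}

Let $k(x,x')=\kappa1\{x=x'\}$ on the positive integers, with $\mu_j=\mu(\{j\})\propto j^{-2}$ and
$f_0=0$. If $N_j$ counts the observations at $j$, Lemma 1(i) gives
\begin{align*}
2D_n\le\sum_jE\log(1+\kappa N_j)
&\le\sum_j\{\min(1,n\mu_j)\log(1+\kappa)+\log(1+n\mu_j)\}\\
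&\le C\sqrt n\log(2+\kappa).
\end{align*}
On the other hand, $\lambda_j=\kappa\mu_j$ gives $V_n\ge c\sqrt{\kappa n}$ for large $n$. Both $c$
and $C$ are absolute constants. Hence compactness cannot be removed from Proposition 1, and the lower
constant in Proposition 2 must depend on $\kappa$.

\section{Concluding remarks}

For continuous kernels and compactly supported covariates, (\ref{main}) gives the eTPR risk in
every case where the model is information consistent. The t-process changes the GPR formula in two
ways: it centres the leverage term, and it replaces the quadratic approximation loss by a
logarithmic one. For a bounded kernel with noncompact support we have found the order but not the
constant. With estimated parameters, exact rates have been proved only in the settings of
Proposition 4(ii) and (\ref{se}).

\section*{Appendix}

Several devices below are borrowed. The lower bound on predictive variances by convexity follows
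Opper and Vivarelli (1999), and the use of exchangeability with rank-one updates follows Mourtada
and Rosasco (2022). The variational form of $\ell_n$ is the regularized Christoffel function of
Pauwels \textit{et al}. (2018). The idea that the high-frequency part of a kernel matrix acts like a
diagonal matrix appears in Mei \textit{et al}. (2022) and Misiakiewicz and Saeed (2024), under
concentration assumptions which we do not make.

The letters $c,C$ denote positive constants not depending on $n$. Write $Q=Q_n$ and recall the ridge
identity
\begin{equation}\label{ridge}
Q=\min_{g\in\cH}J(g),\qquad J(g)=\|g\|^2+\sum_{i=1}^n\{f_0(x_i)-g(x_i)\}^2 .
\end{equation}
Let $\rho_n(u)=n\rho(u/n)$. This function is increasing, concave, subadditive and at most $\tau u$.
Put $a=\tr(\Sigma^{-1})/n$, $b=1/a-1$ and, for $t\ge0$,
\[
S(t)=\tr\,\psi\Big(\frac{K-tI}{1+t}\Big)=\log|\Sigma|-n\log(1+t)+n(1+t)a-n .
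\]
Its minimum is $S:=S(b)=\log|\Sigma|+n\log a\ge0$. Under (C1), the inequality between harmonic and
arithmetic means gives $0\le b\le\kappa$. The formula for the distance between normal laws gives
\begin{equation}\label{gp}
2D_n^G=ES(0)+EQ .
\end{equation}
From $\psi(t)=t^2\int_0^1s(1+st)^{-2}ds$ and $\log(1+t)\le t$ we have
\begin{equation}\label{psi}
\begin{gathered}
\tfrac16\min(t^2,1)\le\psi(t)\le t^2/(1+t)\quad(t>-1),\\
|\psi(t)-t^2/2|\le C|t|^3\quad(t\ge-1/2),\\
u^2\psi(t)\le\psi(ut)\le\psi(t)\quad(t\ge0,\ 0\le u\le1).
\end{gathered}
\end{equation}
Also $\psi(t)=\chi(\log(1+t))$, where $\chi(s)=s+e^{-s}-1$ is convex and $\chi(s)/s$ increases
for $s>0$.

\head{Lemma 1} \textit{For any kernel and any $f_0$:}
\begin{itemize}
\item[(i)] \textit{$2D(X,k)\le\log|\Sigma|+(n+2\nu)\log\{1+\tau Q/(n+2\nu)\}$.}
\item[(ii)] \textit{If $na\ge8$, then $|2D(X,k)-S-(1+2\nu/n)\rho_n(Q/a)|\le C/a$, where $C$
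depends only on $\nu$ and $\omega$.}
\item[(iii)] \textit{For $N(0,1)$ errors, (ii) holds with $\rho(u)=\log(1+u)$ and with $S+\log n$
in place of $S$.}
\end{itemize}

\noindent\textbf{Proof}: Condition on $X$. Let $Y=2\omega+y^T\Sigma^{-1}y$ and
$Y_0=2\omega+|\epsilon|^2$. Then
\begin{equation}\label{ratio}
2\log\{p_0(y|X)/p_k(y|X)\}=\log|\Sigma|+(n+2\nu)\log(Y/Y_0).
\end{equation}
Averaging over $\pm\epsilon$ and using $\Sigma^{-1}\preceq I$ gives $E\log Y\le E\log(Y_0+Q)$.
Since $E(1/r\,|\,\epsilon)=(n+2\nu)/Y_0$, we have $E(1/Y_0)=\tau/(n+2\nu)$. Jensen's inequality
now gives (i).

For (ii), condition also on $r$, so that $EY=2\omega+Q+rna$. Let $\pi_i\in(0,1]$ be the eigenvalues
of $\Sigma^{-1}$, and let $\tilde f_i$ be the coordinates of $f$ in its eigenbasis. For $t\ge0$,
the inequality $1+2tr\pi_i\ge(1+2tr)^{\pi_i}$ gives
\begin{align*}
Ee^{-tY}&=e^{-2\omega t}\prod_i(1+2tr\pi_i)^{-1/2}
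\exp\Big(-\frac{t\pi_i\tilde f_i^2}{1+2tr\pi_i}\Big)\\
&\le(1+2tr)^{-na/2}\exp\Big\{-\frac{t(Q+2\omega)}{1+2tr}\Big\}.
\end{align*}
Integrating over $t$ with the substitution $s=t/(1+2tr)$,
\[
E\frac1Y\le\int_0^{1/(2r)}(1-2rs)^{na/2-2}e^{-s(Q+2\omega)}ds\le\frac1{EY-4r}.
\]
Hence $0\le\log EY-E\log Y\le\log\{EY\cdot E(1/Y)\}\le8/(na)$. Deleting $2\omega$ from $EY$ changes
its logarithm by at most $2\omega/(rna)$. The same estimates apply to $Y_0$, with $a=1$ and $Q=0$.
Therefore
\[
E\{\log(Y/Y_0)\,|\,r\}=\log a+\log\Big(1+\frac Q{rna}\Big)+O\Big(\frac{1+1/r}{na}\Big).
\]
Insert this in (\ref{ratio}), average over $r$, and use $|\log a|\le1/a$. This proves (ii).

For (iii), apply the same calculation with $r=1$, and add the Kullback-Leibler distance from
$N(0,I)$ to the t error law. That distance is
\[
\frac n2\log\frac\omega e-\log\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}
+\Big(\frac n2+\nu\Big)E\log\frac{Y_0}{2\omega}=\frac12\log n+O(1),
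\]
by Stirling's formula and $E\log Y_0=\log n+O(1/n)$.$\sharp$

\vskip10pt
Write $k_x=k(\cdot,x)$. The GPR predictive variance is
\begin{equation}\label{var}
\sigma_n^2(x)=\Big\langle k_x,\Big(I+\sum_{i\le n}k_{x_i}\otimes k_{x_i}\Big)^{-1}k_x\Big\rangle
=\min_{w\in R^n}\Big\{\Big\|k_x-\sum_iw_ik_{x_i}\Big\|^2+|w|^2\Big\}.
\end{equation}
Schur complements give $\log|\Sigma|=\sum_{i=1}^n\log\{1+\sigma_{i-1}^2(x_i)\}$. Under (C1), let
$\delta_n$ be the essential supremum of $\ell_n$. It is nonincreasing in $n$ and at most $\kappa$.

\head{Lemma 2} \textit{Assume (C1). For a set $\mathcal J$ of indices, let $K^{\mathcal J}$ be the
matrix of the kernel $\sum_{j\in\mathcal J}\lambda_je_j(x)e_j(x')$. Put
$G=\sum_{\mathcal J}\log(1+n\lambda_j)$ and $N=\sum_{\mathcal J}n\lambda_j/(1+n\lambda_j)$.
For $0\le i\le n$,
\[
\frac{G-i\kappa}{1+\delta_i}\le E\log|I+K^{\mathcal J}|\le G,\qquad
\frac N{1+\delta_n}\le E\,\tr\{K^{\mathcal J}(I+K^{\mathcal J})^{-1}\}\le N .
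\]
Under (C2), $\sup_x\sigma_n^2(x)\to0$ in probability and $\delta_n\to0$.}

\vskip6pt\noindent\textbf{Proof}: For finite $\mathcal J$, the matrix $K^{\mathcal J}$ has the same
nonzero eigenvalues as
$(\sqrt{\lambda_j\lambda_l}\sum_ie_j(x_i)e_l(x_i))_{j,l\in\mathcal J}$, whose mean is
$\mathrm{diag}(n\lambda_j)$. The trace of a concave function of a symmetric matrix is concave, which
gives the upper bounds. Infinite $\mathcal J$ follows by monotone convergence.

For the lower bounds, let $\sigma_t^2$ and $\ell_t$ refer to the restricted kernel. Then
$\ell_t\le\delta_t$ still holds. Points with $k_x=0$ contribute nothing. For almost all other $x$,
\begin{equation}\label{jen}
E_X\frac1{\sigma_t^2(x)}=E_X\min_{g(x)=1}\Big\{\|g\|^2+\sum_{l\le t}g(x_l)^2\Big\}
\le\min_{g(x)=1}\{\|g\|^2+tEg^2\}=\frac1{\ell_t(x)}.
\end{equation}
The function $u\mapsto\log(1+1/u)$ is convex and decreasing, so
$E\log(1+\sigma_t^2)\ge E\log(1+\ell_t)\ge E\ell_t/(1+\delta_t)$. Sum over $i\le t<n$, and use
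$\sum_{0\le t<n}E\ell_t\ge G$ and $E\ell_t\le\kappa$. This gives the first lower bound.
The expected trace equals $nE\{\sigma_{n-1}^2/(1+\sigma_{n-1}^2)\}$. As $u\mapsto1/(1+u)$ is also
convex and decreasing, this is at least $nE\{\ell_n/(1+\ell_n)\}\ge N/(1+\delta_n)$.

Under (C2), cover $\cX$ by finitely many nonempty open sets, on each of which
$\|k_x-k_{x'}\|\le\eta$. Each has positive measure, so with probability tending to one each contains
$M$ sample points. Equal weights in (\ref{var}) then give $\sup_x\sigma_n^2(x)\le\eta^2+1/M$, where
$\eta$ and $M$ are arbitrary. By (\ref{jen}), $\delta_n\le E\sup_x\sigma_n^2(x)\to0$.$\sharp$

\head{Lemma 3} \textit{Under (C1), $ES\asymp W_n$ and $ES(0)\asymp W_n^G$, with constants depending
only on $\kappa$. Under (C2), $ES\sim W_n$ and $ES(0)\sim W_n^G$.}

\vskip6pt\noindent\textbf{Proof}: \textit{Step 1: splitting the kernel.} For $0<\zeta\le1$ let
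$\mathcal J=\{j:n\lambda_j>\zeta\}$, with $G,N$ as in Lemma 2. Put
\[
m=|\mathcal J|,\quad F=\sum_{j\notin\mathcal J}(n\lambda_j)^2,\quad
k^H(x,x')=\sum_{j\notin\mathcal J}\lambda_je_j(x)e_j(x'),\quad d(x)=k^H(x,x).
\]
Then $F\le6V_n$, $d\le\min(\kappa,2\ell_n)$, and $m+G\le CV_n$ with $C$ depending only on $\zeta$.
Write $K=K^{\mathcal J}+K^H$ and $K^H=\mathrm{diag}(d_i)+U$, where $d_i=d(x_i)$.
Let $d_\infty$ be the essential supremum of $d$. We claim that
\begin{equation}\label{mom}
E\,\tr\,U^2=(1-1/n)F,\qquad E\,\tr\,U^4\le(\zeta+d_\infty)^2F .
\end{equation}
Indeed, $q(x)=E_{x'}k^H(x,x')^2=\sum_{j\notin\mathcal J}\lambda_j^2e_j(x)^2$ satisfies $n^2Eq=F$ and
$nq\le\zeta d_\infty$. The first identity follows. Since $U$ has zero diagonal, $\tr\,U^4$ is a sum
over closed walks of length four on four, three or two distinct indices. Their total expectations
are at most, respectively,
\[
n^4\sum_{j\notin\mathcal J}\lambda_j^4\le\zeta^2F,\qquad 2n^3Eq^2\le2\zeta d_\infty F,\qquad
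n^2Ek^H(x,x')^4\le d_\infty^2F .
\]
This proves (\ref{mom}).

Next, $|\ell_n-d|$ is at most
\[
\sum_{j\in\mathcal J}\frac{\lambda_je_j^2}{1+n\lambda_j}
+\sum_{j\notin\mathcal J}\frac{n\lambda_j^2e_j^2}{1+n\lambda_j}.
\]
This function is at most $\ell_n$ and has mean at most $(m+F)/n$. Hence
\begin{equation}\label{diag}
nE(\ell_n-d)^2\le\delta_n(m+F).
\end{equation}
Finally, $K^{\mathcal J}$ has rank at most $m$. Weyl's inequalities, with $\zeta=1$, give
\begin{equation}\label{aa}
n(1-a)\le m+\sum_id_i,\qquad m+nEd=\sum_j\min(1,n\lambda_j)\le2nE\ell_n .
\end{equation}
Thus $E\log a\to0$, and $1-a\le4\delta_n$ almost surely.

\textit{Step 2: the order.} Take $\zeta=1$. By (\ref{psi}) and (\ref{diag}),
\[
W_n\asymp G+F+n\Var\,d,\qquad W_n^G\asymp G+F+nEd^2 .
\]
We have $\log|\Sigma|\le\log|I+K^{\mathcal J}|+\log|I+K^H|$ and $\Sigma^{-1}\preceq(I+K^H)^{-1}$.
With (\ref{psi}), these give
\[
S(t)\le\log|I+K^{\mathcal J}|+\tr\,U^2+\sum_i(d_i-t)^2 .
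\]
The choices $t=Ed$ and $t=0$ prove the upper bounds.

For the lower bounds, let $t_1\ge\cdots\ge t_n$ be the eigenvalues of $K$. For large $n$ we have
$1\le m\le n$. In $S=\sum_i\chi(\log a+\log(1+t_i))$, keep the first $m$ terms and apply Jensen's
inequality. This gives $ES\ge m\chi(\bar s)$, where by Lemma 2
\[
\bar s=E\log a+\frac1mE\sum_{i\le m}\log(1+t_i)\ge\frac G{m(1+\kappa)}-o(1).
\]
Since $G\ge m\log2$, it follows that for large $n$
\begin{equation}\label{low}
ES(0)\ge ES\ge c(G+m).
\end{equation}

Now let $t$ be $0$ or $b$, and put $Z=K^H-tI$. By (\ref{psi}),
$6(1+\kappa)^2S(t)\ge\sum_i\min\{(t_i-t)^2,1\}$. The eigenvalue counting functions of $K$ and $K^H$
differ by at most $m$, and the function $\min(s^2,1)$ has total variation two. Also
$\min(s^2,1)\ge(s^2-s^4/M)/M$ for $M\ge1$. Therefore
\[
6(1+\kappa)^2S(t)+2m\ge(\tr Z^2-\tr Z^4/M)/M .
\]
Here $\tr Z^2=\tr\,U^2+\sum_i(d_i-t)^2$ and $\tr Z^4\le8\,\tr\,U^4+8\kappa^2\sum_i(d_i-t)^2$.
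Take $M=32(1+\kappa)^2$. By (\ref{mom}), the right side has mean at least
$c\{F+E\sum_i(d_i-t)^2\}$. The last expectation is $nEd^2$ for $t=0$, and is at least $(n-1)\Var\,d$
for $t=b$. Together with (\ref{low}), this proves the lower bounds.

\textit{Step 3: the constant.} Assume (C2). In this step $C$ is absolute. Fix a positive integer
$M$. Since
\[
\sum_{l=M}^{2M-1}4^{-l}\#\{j:n\lambda_j>2^{-l}\}\le\frac43\sum_j\min\{(n\lambda_j)^2,1\}\le8V_n,
\]
we can choose for each $n$ a level $\zeta\in[4^{-M},2^{-M}]$ with $m\zeta^2\le8V_n/M$.
Take $n$ so large that $\delta_n\le4^{-M}/20$. Then $b$ and all the $d_i$ lie in $[0,5\delta_n]$.
For $t$ in this interval put $Z=K^H-tI$ and $u=1/(1+t)$.

Write $\Psi(A)=\tr\,\psi(A)$. The function $\sqrt\psi$ is Lipschitz on $[-1/2,\infty)$. By Hoffman
and Wielandt (1953), the Euclidean distance between the ordered spectra of two symmetric matrices is
at most their Frobenius distance. So for symmetric $A,A'\succeq-I/2$,
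\begin{equation}\label{hw}
|\Psi(A)^{1/2}-\Psi(A')^{1/2}|\le C\|A-A'\|_F .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $K^{\mathcal J}$, and let
$Z_\perp=(I-\Pi)Z(I-\Pi)$. The matrices $K^{\mathcal J}$ and $Z_\perp$ act on orthogonal subspaces,
so $\Psi(uK^{\mathcal J}+uZ_\perp)=\Psi(uK^{\mathcal J})+\Psi(uZ_\perp)$. Moreover,
\[
\|Z-Z_\perp\|_F\le2\|\Pi Z\|_F\le2(m\,\tr\,U^4)^{1/4}+10\delta_n\sqrt m .
\]
Applying (\ref{hw}) twice,
\[
\big|S(t)^{1/2}-\{\Psi(uK^{\mathcal J})+\Psi(uZ)\}^{1/2}\big|\le C\|Z-Z_\perp\|_F .
\]
Define
\[
T(t)=\Psi(K^{\mathcal J})+\frac12\tr\,U^2+\frac12\sum_i(d_i-t)^2 .
\]
The triangle inequality for Schatten norms gives $\tr|Z|^3\le4\,\tr|U|^3+4\sum_i|d_i-t|^3$. By
(\ref{psi}), therefore,
\[
|\Psi(uK^{\mathcal J})+\Psi(uZ)-T(t)|\le C\delta_nT(t)+C\,\tr|U|^3 .
\]
Combining these bounds, we have simultaneously for all $t\in[0,5\delta_n]$
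\begin{equation}\label{ST}
|S(t)^{1/2}-T(t)^{1/2}|\le C\{\delta_nT(t)\}^{1/2}+C\,\Xi^{1/2},
\end{equation}
where $\Xi=(m\,\tr\,U^4)^{1/2}+m\delta_n^2+\tr|U|^3$. As $d_\infty\le\zeta$, (\ref{mom}) and the
Cauchy-Schwarz inequality give
\[
E\,\Xi\le2(m\zeta^2F)^{1/2}+m\zeta^2+2\zeta F\le CV_n/\sqrt M .
\]
The interval contains the minimizer $b$ of $S(t)$ and the minimizer $\bar d=\sum_id_i/n$ of $T(t)$.
Taking minima in (\ref{ST}), and then $L^2$ norms, yields
\[
|(ES)^{1/2}-\{ET(\bar d)\}^{1/2}|\le o(1)\{ET(\bar d)\}^{1/2}+CM^{-1/4}V_n^{1/2}.
\]

It remains to evaluate
\[
ET(\bar d)=E\Psi(K^{\mathcal J})+\frac{(1-1/n)F}2+\frac{n-1}2\Var\,d .
\]
By Lemma 2, the first term is $G-N+o(G)=\sum_{\mathcal J}\psi(n\lambda_j)+o(V_n)$. By (\ref{psi}),
$F/2$ differs from $\sum_{j\notin\mathcal J}\psi(n\lambda_j)$ by at most $C2^{-M}V_n$. By
(\ref{diag}), $(n\Var\,d)^{1/2}=(n\Var\,\ell_n)^{1/2}+o(V_n^{1/2})$. Letting $n\to\infty$ and then
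$M\to\infty$ proves $ES\sim W_n$. The same argument at $t=0$, with second moments in place of
variances, proves $ES(0)\sim W_n^G$.$\sharp$

\vskip10pt
We next record the leave-one-out identities. Let $\hat g$ minimize (\ref{ridge}). Let $g_{-i}$,
$Q_{-i}$ and $\sigma_{-i}^2$ be the minimizer, the minimum and the predictive variance when $x_i$ is
deleted. Put
\[
s_i=\sigma_{-i}^2(x_i),\qquad w_i=f_0(x_i)-\hat g(x_i),\qquad z_i=f_0(x_i)-g_{-i}(x_i).
\]
Subtracting the two normal equations gives
$\hat g-g_{-i}=w_i(I+\sum_{j\ne i}k_{x_j}\otimes k_{x_j})^{-1}k_{x_i}$. Consequently
\begin{equation}\label{loo}
\begin{gathered}
z_i=(1+s_i)w_i,\qquad\|\hat g-g_{-i}\|^2\le s_iw_i^2,\\
Q=\|\hat g\|^2+\sum_jw_j^2=Q_{-i}+(1+s_i)w_i^2 .
\end{gathered}
\end{equation}

\head{Lemma 4} \textit{Assume (C1), and let $f_0$ depend on $n$ in any way. Then
$E\rho_n(Q)\le B_n$ and $EQ\le B_n^G$. Conversely,
\[
B_n^G\le\{(1+\kappa)^2+o(1)\}EQ,\qquad B_n\le\{(1+\kappa)^2+o(1)\}E\rho_n(Q),
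\]
the second inequality holding provided that $E\rho_n(Q)=o(n)$. Under (C2), the factor
$(1+\kappa)^2$ can be replaced by one.}

\vskip6pt\noindent\textbf{Proof}: The upper bounds follow from $Q\le J(g)$ and the subadditivity of
$\rho_n$. For the converse fix $\delta,\eta>0$. Let $\gamma=\tau\eta/\rho(\eta)\ge1$ and
$\eta'=\eta/(3+8\kappa)$. The event
\[
\Omega_i=\{Q_{-i}\le\eta'n,\ \ \sigma_{-i}^2(\cdot)\le\delta\ \ \mu\mbox{-almost everywhere}\}
\]
does not depend on $x_i$. Use $g_{-i}$ as a candidate in the definition of $B_n$, multiply by
$1_{\Omega_i}$, take expectations and average over $i$. This gives
\begin{equation}\label{cand}
B_n\Pr(\Omega_1)\le ER,\qquad
R=\sum_i1_{\Omega_i}\Big\{\frac\tau n\|g_{-i}\|^2+\rho_n(z_i^2)\Big\}.
\end{equation}
We claim that almost surely
\begin{equation}\label{path}
R\le\gamma(1+\delta)^2(1+1/n)\rho_n(Q).
\end{equation}

Suppose first that $Q\le\eta n$. On $\Omega_i$, (\ref{loo}) gives $z_i^2\le(1+\delta)^2w_i^2$ and
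\[
\|g_{-i}\|^2\le(\|\hat g\|+\sqrt\delta|w_i|)^2\le(1+\delta)(\|\hat g\|^2+w_i^2).
\]
Hence $R\le(1+\delta)^2(1+1/n)\tau Q$. By concavity $\tau Q\le\gamma\rho_n(Q)$, and (\ref{path})
follows.

Suppose next that $Q>\eta n$. Then at most one $\Omega_i$ occurs. For if $\Omega_i$ and $\Omega_j$
both occurred with $i\ne j$, we would have
\[
|z_i|\le|f_0(x_i)-g_{-j}(x_i)|+|g_{-j}(x_i)|+|g_{-i}(x_i)|\le(1+2\sqrt\kappa)\sqrt{\eta'n},
\]
and so $Q\le Q_{-i}+z_i^2\le(3+8\kappa)\eta'n=\eta n$. If exactly one $\Omega_i$ occurs, then
$\tau\|g_{-i}\|^2/n\le\tau\eta\le\gamma\rho_n(Q)/n$. Also $z_i^2\le(1+\delta)Q$ by (\ref{loo}), so
$\rho_n(z_i^2)\le(1+\delta)\rho_n(Q)$. This proves (\ref{path}).

By Markov's inequality, $\Pr(Q_{-1}>\eta'n)\le E\rho_n(Q)/\{n\rho(\eta')\}\to0$. Thus
$\Pr(\Omega_1)\to1$ for $\delta=\kappa$ under (C1), and by Lemma 2 for every $\delta>0$ under (C2).
Since $\gamma\to1$ as $\eta\to0$, (\ref{cand}) and (\ref{path}) give the assertions about $B_n$.
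For $B_n^G$, take $\rho_n(u)=u$ and $\tau=\gamma=1$, and omit the condition on $Q_{-i}$ from
$\Omega_i$. The argument of the first case then applies to all $Q$.$\sharp$

\head{Proof of Propositions 1 and 2}: Under (C1) we have $1\le1/a\le1+\kappa$. Lemma 1(ii) gives,
uniformly in $f_0$,
\begin{equation}\label{dec}
2D_n=ES+(1+2\nu/n)E\rho_n(Q/a)+O(1).
\end{equation}
Here $\rho_n(Q)\le\rho_n(Q/a)\le\rho_n(Q)/a$, and $ES=o(n)$ by Lemma 3. So $D_n=o(n)$ is equivalent
to $E\rho_n(Q)=o(n)$, and by Lemma 4 to $B_n=o(n)$. The $O(1)$ term is negligible because
$V_n\to\infty$. Lemmas 3 and 4, inserted in (\ref{dec}) and (\ref{gp}), now prove Proposition 2.
Under (C2) we also have $1-a\le4\delta_n\to0$, and the same lemmas prove Proposition 1(i) and (ii).
Part (iii) follows in the same way from Lemma 1(iii), since Lemma 4 and its proof hold for $r=1$.

For (iv), Lemma 4 gives $EQ/n\to\Delta^2$. Given $\eta>0$, choose $g$ with
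$E(f_0-g)^2\le\Delta^2+\eta$. Then $J(g)/n\to E(f_0-g)^2$ in $L^1$, and the nonnegative variable
$\{J(g)-Q\}/n$ has mean at most $\eta+o(1)$. Hence $Q/n\to\Delta^2$ in $L^1$. As $\rho$ is
Lipschitz, (\ref{dec}) gives the limit.$\sharp$

\head{Proof of Proposition 3}: (i) By separability, for almost every $x$ each ball around $k_x$ in
$\cH$ has positive probability under the law of $k_{x_1}$. Equal weights in (\ref{var}) then show
that $\sigma_n^2(x)\to0$ almost surely. If $E\log\{1+k(x,x)\}<\infty$, dominated convergence gives
\begin{equation}\label{ld}
E\log|\Sigma|=\sum_{i=0}^{n-1}E\log\{1+\sigma_i^2(x)\}=o(n).
\end{equation}

Suppose that both conditions hold. For a positive integer $t$, (\ref{ridge}) shows that $Q_{tn}$ is
at least the maximum of $t$ independent copies of $Q_n$. For all large $n$ and all $t$, therefore,
\[
\Pr(Q_n\le tn)^t\ge\Pr(Q_{tn}\le tn)\ge1/2,
\]
so that $\Pr(Q_n>tn)\le1/t$. Thus $\log(1+\tau Q_n/n)$ is uniformly integrable for large $n$, and its
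mean tends to zero. Lemma 1(i) and (\ref{ld}) give $D_n=o(n)$.

Conversely, suppose that $D_n=o(n)$. Marginalization gives $D_1\le D_n<\infty$ for large $n$. By
(\ref{ratio}) and $Y\ge2\omega$, we have $2D_1\ge E\log\{1+k(x,x)\}-C$. This proves the first
condition. Since $n(1-a)\le\log|\Sigma|$, (\ref{ld}) shows that $a\to1$ in probability. On
$\{a\ge1/2\}$, Lemma 1(ii) gives $n\rho(Q_n/n)\le2D(X,k)+C$. As $D(X,k)$ is nonnegative with mean
$o(n)$, it follows that $Q_n/n\to0$ in probability.

(ii) By (\ref{ridge}), $E\min(Q_n/n,1)\le A_n$, which proves sufficiency. For necessity, let
$k=k_1+k_2$ with $k_1(x,x)\le\kappa$ and $k_2$ of rank $q$. Fix an integer $M$, and use the notation
of (\ref{loo}) for a sample of size $Mn$. The matrix $(I+K_1)^{-1}-\Sigma^{-1}$ lies between $0$ and
$I$ and has rank at most $q$, so its trace is at most $q$. The diagonal entries of $(I+K_1)^{-1}$ are
at least $1/(1+\kappa)$, and those of $\Sigma^{-1}$ are $1/(1+s_i)$. Hence $1+s_i\le2(1+\kappa)$ for
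all but at most $2(1+\kappa)q$ indices. Call the indices satisfying this bound regular.

If $Q_{Mn}<2n$, then by (\ref{loo}) the sum of $z_i^2$ over regular indices is at most
$8(1+\kappa)^2n$. If $Q_{Mn}\ge2n$, a regular index with $Q_{-i}\le n$ has
$w_i^2\ge Q_{Mn}/\{4(1+\kappa)\}$, so there are at most $4(1+\kappa)$ of them. In both cases
\[
\sum_{i\le Mn}1\{Q_{-i}\le n\}\min(z_i^2,n)\le Cn,
\]
with $C$ depending only on $\kappa$ and $q$. Use $g_{-1}$ as a candidate in (\ref{crit}). By
exchangeability and $\|g_{-1}\|^2\le Q_{-1}\le Q_{Mn}$,
\[
A_n\Pr(Q_{-1}\le n)\le E\min(Q_{Mn}/n,1)+C/M .
\]
Let $n\to\infty$ and then $M\to\infty$.$\sharp$

\head{Proof of Proposition 4}: (i) Let $H=\hat K-K$. When $|\hat\theta-\theta^*|\le h$, the entries
of $H$ are bounded by $\sup_{|\theta-\theta^*|\le h}|k_\theta-k|(x_i,x_j)$. This function tends
boundedly to zero as $h\to0$. By Markov's inequality, $\|H\|_F/n$ and $\tr(H)/n$ tend to zero in
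probability. For fixed $t>0$ and $g\in\cH$, and for $n\ge t$, the resolvent identity and the ridge
identity give
\[
\hat Q\le f^T\Big(I+\frac tn\hat K\Big)^{-1}f
\le\frac nt\|g\|^2+\sum_i\{f_0(x_i)-g(x_i)\}^2+\frac tn|f|^2\|H\|_F .
\]
Choosing $g$ close to $f_0$ and then $t$ large shows that $\hat Q/n\to0$ in probability.

Next split $K=K^{\mathcal J}+K^H$ with $\mathcal J=\{1,\ldots,m\}$ fixed, and let $\Pi$ project onto
the range of $K^{\mathcal J}$. The eigenvalues of $\hat K$ other than the $m$ largest have sum at
most $\tr\{(I-\Pi)\hat K\}$. Therefore
\[
\log|\hat\Sigma|\le m\log(1+n\kappa)+\tr K^H+|\tr H|+\sqrt m\|H\|_F .
\]
Since $E\,\tr K^H=n\sum_{j>m}\lambda_j$ and $m$ is arbitrary, $\log|\hat\Sigma|/n\to0$ in
probability. The bound $\log|\hat\Sigma|+\hat Q\le n\kappa+|f|^2$ gives uniform integrability, so
$E(\log|\hat\Sigma|+\hat Q)=o(n)$. Lemma 1(i) yields $\hat D_n=o(n)$.

Finally, $\hat Y^{1/2}\le Y_0^{1/2}+\hat Q^{1/2}$. By (\ref{ratio}), the log ratio at the observed
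$y$ is at most $\frac12\log|\hat\Sigma|+(n+2\nu)(\hat Q/Y_0)^{1/2}$. The last term has mean at most
$\{(n+2\nu)\tau E\hat Q\}^{1/2}=o(n)$.

(ii) The ordered eigenvalues satisfy $e^{-\eta_n}t_i\le\hat t_i\le e^{\eta_n}t_i$. Replacing $t_i$ by
$\hat t_i$ thus changes each of $\log(1+t_i)$ and $1/(1+t_i)$ by at most $C\eta_nt_i/(1+t_i)$. It
follows that $|\hat S-S|\le C\eta_nn(1-a)$. Also $\hat Q/\hat a$ is within a factor $e^{2\eta_n}$ of
$Q/a$. By Lemma 1(ii),
\begin{equation}\label{pert}
|D(X,k_{\hat\theta})-D(X,k)|\le C\eta_n\{n(1-a)+Q\}+C .
\end{equation}
Bound $n(1-a)$ by (\ref{aa}), and bound $Q$ by $J(g^*)$, where $g^*$ attains $B_n^G$. Each bound is a
constant plus a sum of independent nonnegative terms. The terms are at most $\kappa$ in the first sum
and at most $2\sup f_0^2+2\kappa B_n^G$ in the second. The variance of such a sum is at most its mean
times the bound on its terms. Hence $n(1-a)+Q$ has $L^2$ norm $O(V_n+B_n^G)$. By (\ref{pert}) and the
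Cauchy-Schwarz inequality, $\hat D_n-D_n=o(V_n+B_n^G)$.

Since $Q\le n\sup f_0^2$, we have $\rho_n(Q)\ge cQ$. Then (\ref{dec}) and Lemmas 3 and 4 give
$D_n\ge c(V_n+B_n^G)$ for large $n$, which completes the proof.$\sharp$

\head{Proof of the equation (\ref{se})}: Let $\theta^-$ and $\theta^+$ be the lower and upper corners
of the box. Comparison of spectral densities gives
$k^-:=ck_{\theta^-}\preceq k_\theta\preceq Ck_{\theta^+}=:k^+$ throughout the box. By (\ref{ridge}),
$\hat Q$ is bounded. Lemma 1(ii) then gives
\[
\log|\Sigma^-|-Cn(1-a^+)-C\le2D(X,k_{\hat\theta})\le\log|\Sigma^+|+C .
\]

For a squared exponential kernel on an interval with Lebesgue measure, $\log\lambda_j\sim-j\log j$
(Widom, 1964). On the cube the eigenvalues are products of $p$ such sequences. In counting the
products above $e^{-L}$, only indices $j\le L$ occur, and $\log j$ is within a factor $1-\eta$ of
$\log L$ for $j\ge L^{1-\eta}$. So the set of multi-indices lies between two simplices
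$\sum_lj_l\le\{1\pm o(1)\}L/\log L$, and
\[
\mathcal N(L):=\#\{j:\lambda_j\ge e^{-L}\}\sim\frac1{p!}\Big(\frac L{\log L}\Big)^p .
\]
This holds for $k^\pm$ under $\mu$ too. Indeed, the density and the amplitudes change the eigenvalues
by bounded factors, and the linear part changes $\mathcal N$ by at most $p$. For either kernel,
\[
\sum_j\min(1,n\lambda_j)=\int_0^\infty\mathcal N(\log n+s)e^{-s}ds=O\{\mathcal N(\log n)\},
\]
\[
\sum_j\log(1+n\lambda_j)=\int_0^{\log n}\mathcal N(L)\,dL+O\{\mathcal N(\log n)\}
\sim\frac{(\log n)^{p+1}}{(p+1)!\,(\log\log n)^p}.
\]
By Lemma 2, $E\log|\Sigma^\pm|$ is asymptotically equal to the last expression. By (\ref{aa}),
$nE(1-a^+)$ is of smaller order. This proves (\ref{se}).$\sharp$

\section*{References}

\begin{enumerate}
\item Hoffman, A.J. and Wielandt, H.W. (1953), The variation of the spectrum of a normal matrix.
\textit{Duke Mathematical Journal}, 20, 37-39.

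\item Janz, D., Akhavan, A. and Tsybakov, A.B. (2026), Maximum effective dimension and information
gain. arXiv:2608.24450.

\item Jin, H., Banerjee, P.K. and Mont\'ufar, G. (2022), Learning curves for Gaussian process
regression with power-law priors and targets. \textit{International Conference on Learning
Representations}. arXiv:2110.12231.

\item Mei, S., Misiakiewicz, T. and Montanari, A. (2022), Generalization error of random feature and
kernel methods: hypercontractivity and kernel matrix concentration. \textit{Applied and Computational
Harmonic Analysis}, 59, 3-84.

\item Misiakiewicz, T. and Saeed, B. (2024), A non-asymptotic theory of kernel ridge regression:
deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

\item Mourtada, J. and Rosasco, L. (2022), An elementary analysis of ridge regression with random
design. arXiv:2203.08564.

\item Opper, M. and Vivarelli, F. (1999), General bounds on Bayes errors for regression with Gaussian
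processes. \textit{Advances in Neural Information Processing Systems}, 11.

\item Pauwels, E., Bach, F. and Vert, J.-P. (2018), Relating leverage scores and density using
regularized Christoffel functions. \textit{Advances in Neural Information Processing Systems}, 31.

\item Seeger, M.W., Kakade, S.M. and Foster, D.P. (2008), Information consistency of nonparametric
Gaussian process methods. \textit{IEEE Transactions on Information Theory}, 54, 2376-2382.

\item Steinwart, I. and Christmann, A. (2008), \textit{Support Vector Machines}. Springer.

\item van der Vaart, A. and van Zanten, H. (2011), Information rates of nonparametric Gaussian process
methods. \textit{Journal of Machine Learning Research}, 12, 2095-2119.

\item Wang, B. and Shi, J.Q. (2014), Generalized Gaussian process regression model for non-Gaussian
functional data. \textit{Journal of the American Statistical Association}, 109, 1123-1133.

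\item Wang, Z., Li, K. and Shi, J.Q. (2018), A robust estimation for the extended t-process regression
model. arXiv:1812.07701.

\item Wang, Z., Noh, M., Lee, Y. and Shi, J.Q. (2017), A robust t-process regression model with
independent errors. arXiv:1707.02014.

\item Wang, Z., Shi, J.Q. and Lee, Y. (2015), Extended t-process regression models. arXiv:1511.03402.
A later version is arXiv:1705.05125.

\item Widom, H. (1963), Asymptotic behavior of the eigenvalues of certain integral equations.
\textit{Transactions of the American Mathematical Society}, 109, 278-295.

\item Widom, H. (1964), Asymptotic behavior of the eigenvalues of certain integral equations II.
\textit{Archive for Rational Mechanics and Analysis}, 17, 215-229.
\end{enumerate}

\end{document}
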